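# A Sharp Existence Threshold for the Pseudo Log-Likelihood Method in Lattice Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo log-likelihood method is a standard way to fit networks of binary variables. Feng, Xiong, Zhang and Chen (2024) showed by example that its maximizer can fail to exist. In this paper, we determine when this happens for an undirected network with all pairwise weights unknown. The data come from any translation-invariant, finite-range, weakly mixing Markov random field on a torus with $d$ sites. This includes the ferromagnetic Ising model in every dimension and at every temperature, away from its transition line. We prove that existence has a sharp threshold at $\alpha_c d$ samples, and we give a variational formula for $\alpha_c$ that involves a single sample of the field.

## 1 Problem Description

Suppose we observe $n$ independent configurations of $d$ binary nodes, arranged as a matrix $X=(x_{aj})\in\{0,1\}^{n\times d}$. Let $\mu$ be a continuous, strictly increasing link with limits $0$ and $1$, and let $m'=\mu$. The parameter $\theta=(J,h)$ consists of a symmetric matrix $J$ with zero diagonal and a vector $h$. The pseudo log-likelihood is
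$$H(\theta)=\sum_{a=1}^n\sum_{j=1}^d\big(x_{aj}u_{aj}-m(u_{aj})\big),\qquad u=XJ+\mathbf 1h^\top .\tag{1}$$
This is the objective of Feng et al. (2024), summed over the nodes of an undirected network. With the logistic link it is the pseudo-likelihood of Besag (1975).

Feng et al. restore existence by replacing $\mu$ with an unbounded function. We ask for which sample sizes such a correction is needed.

For a single binary regression, the threshold was found by Cover (1965) without signal and by Candès and Sur (2020) for Gaussian covariates. Neither method applies to (1). It has order $d^2$ parameters, every variable is both a response and a covariate, and every weight is shared by two regressions. Ghosal and Mukherjee (2020) characterize existence for Ising models with two unknown parameters.

In the theory of neural networks, the same question asks how many patterns can be stored with symmetric weights. Gardner, Gutfreund and Yekutieli (1989) gave a physics calculation for strongly diluted networks. Hillar, Sohl-Dickstein and Koepsell (2012) posed the fully connected case as an open problem, even for patterns with independent coordinates.

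We locate the threshold for interacting fields. The interactions may be strong, and they need not be pairwise. The threshold is defined in Section 3.1, and the result is Theorem 1.

Throughout, a *line* of a matrix is a row or a column, $\|\cdot\|$ is the Hilbert or operator norm, and $\operatorname{sym}A=(A+A^\top)/2$. The constants $K,c>0$ may depend on the field and on $\lim n/d$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Counter-Examples

As in logistic regression (Albert and Anderson, 1984), counterexamples come from separation. Put $\sigma_{aj}=2x_{aj}-1$. We say that $\theta$ *separates* if all $\sigma_{aj}u_{aj}\ge0$, and that it *separates strictly* if all $\sigma_{aj}u_{aj}>0$.

**Lemma 1.** If some $\theta$ separates with $u\ne0$, then $H$ has no maximizer. If only $\theta=0$ separates, then $H$ has a unique maximizer.

*Proof.* The derivative $x_{aj}-\mu(\cdot)$ has the strict sign $\sigma_{aj}$. In the first case, $H$ therefore increases strictly in the direction $\theta$ from every point. In the second case, the slope of $H$ at infinity along any nonzero ray is $-\sum(\sigma_{aj}u_{aj})_-<0$, so the concave function $H$ attains its maximum. Also $\theta\mapsto u$ is injective, so $H$ is strictly concave. ∎

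Let $\Xi$ be $X$ after subtracting the common mean of its entries and dividing by their standard deviation. Then $\Xi_{aj}$ has sign $\sigma_{aj}$, and we may replace $XJ$ by $\Xi J$ in the definition of separation.

Every data set with $n<d$ is a counterexample. Indeed, let $P$ be the projection onto the row space of $\Xi$, and take $J=P-\operatorname{diag}P$. Then $\Xi J=\Xi(\mathrm{Id}-\operatorname{diag}P)$ has the right signs, and it is nonzero because $\operatorname{tr}P<d$. We now determine how far beyond $n=d$ counterexamples remain typical.

## 3 The Solution

Write $\tau_j$ for translation by $j\in\mathbb Z^k$.

**Assumption 1.** The nodes are the sites of $(\mathbb Z/\ell\mathbb Z)^k$, where $k$ is fixed and $d=\ell^k\to\infty$. Each row of $X$ has law proportional to $\exp\sum_j\Psi(\tau_jx)$, where $\Psi$ is a fixed real function of finitely many spins.

**Assumption 2 (weak mixing).** For all finite $\Delta\subset V\subset\mathbb Z^k$ and any two configurations outside $V$, the two conditional laws of the spins in $\Delta$ are within total variation distance $K|\Delta|e^{-c\operatorname{dist}(\Delta,V^c)}$.

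Assumption 2 holds for every $\Psi$ when $k=1$, and under Dobrushin's uniqueness condition for every $k$. For the finite-range ferromagnetic Ising model, it holds whenever $\beta<\beta_c$ or the external field is nonzero (Ott, 2020).

The proof has three parts. We show that approximate separation can be made exact. We then transfer approximate separation and its dual to a limiting Hilbert space. Finally, we show that in this space the two problems change feasibility at the same value of $n/d$.

### 3.1 The threshold

Let $x$ have the infinite-volume Gibbs law. Let $\xi_j$ be its standardized spins, and put $\sigma=2x_0-1$. The conditional probabilities of one spin given all the others lie in $[p_*,1-p_*]$ for some $p_*>0$.

The sites can be split into boundedly many *classes*, each consisting of spins that are independent given the spins outside the class. Conditioning outside the class that carries the most mass of $v$ gives $\operatorname{Var}(v\cdot\xi)\ge c\|v\|^2$, both on the torus and in infinite volume.

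Hence the spectral density $S$ of $\xi$ is positive, and it is analytic by Assumption 2. Let $\chi$ be the sequence of Fourier coefficients of $S^{-1/2}$, which is even and decays exponentially. The variables $y=\chi*\xi$ are orthonormal. We denote their closed span by $\mathcal L$. In any space with translations, we write $f*F=\sum_jf(j)\tau_jF$.

Let $\mathcal G$ be a Gaussian Hilbert space, independent of $x$, on which $\mathbb Z^k$ acts by isometries. Define the *nonlinear part* $\mathcal N(\mathcal G)$ by the orthogonal decomposition
$$L^2(x,\mathcal G)=\mathbb R\oplus\mathcal L\oplus\mathcal G\oplus\mathcal N(\mathcal G).$$

We encode the symmetry of $J$ with words, in the manner of the Fock spaces of free probability. A *letter* is either the symbol $\mathsf y$ or a vector in $\mathcal N(\mathcal G)$, called a *core*. A *square word* of length $r\ge0$ is
$$w=\gamma_0[p_1q_1]\gamma_1\cdots[p_rq_r]\gamma_r ,$$
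with letters $p_i,q_i$ and shifts $\gamma_i\in\mathbb Z^k$. A *tall word* of length $r$ is $pw$, where $p$ is a letter. A word contains at most one core, and the shift next to the core must be $0$. Informally, letters are $n\times d$ matrices, $[pq]$ is $p^\top q$, and shifts are translation matrices.

Words are linear in their core. Distinct words without a core are orthonormal. Two words that differ only in the value of the core have the inner product of their cores, and all other pairs are orthogonal. Completion gives one Hilbert space of square words and one of tall words. We use the following operations.

- The transpose $w^{\mathsf t}$ reverses a square word and negates its shifts.
- A translation of a tall word is added to its last shift. If the last letter is a core, it acts on the core instead.
- We set $w^-=q_1\gamma_1\cdots[p_rq_r]\gamma_r$ if $r\ge1$, $\gamma_0=0$ and $p_1=\mathsf y$. Otherwise $w^-=0$. This map is a contraction.
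- We set $\mathsf Y_\alpha w=\mathsf yw+\alpha^{-1/2}w^-$.

Identifying $\mathsf y\gamma$ with $y_\gamma$, the tall words of length zero span $\mathcal L\oplus\mathcal N(\mathcal G)$. A vector $F$ in the tall space splits as $F^{\rm short}+F^{\rm long}$, according to length zero or positive length. For $J$ in the square space, $J_r$ denotes its part of length $r$. We call $J$ a *coupling* if $J=J^{\mathsf t}$ and $\langle J_0,\chi*\chi\rangle=0$.

**Definition.** Let $\mathcal G'$ be spanned by i.i.d. standard Gaussians $(\omega_j)_{j\in\mathbb Z^k}$. A number $\alpha>1$ is *admissible* if there are a nonzero $U\in L^2(x,\mathcal G')$ with $\sigma U\ge0$, and a coupling $J$, with the following property. If $G$ is the $\mathcal G'$-component of $U$ and $F=\chi*\mathsf Y_\alpha J$, then
$$F^{\rm short}=U-\mathbb EU-G,\qquad \|f*F^{\rm long}\|\le\|f*G\|\ \text{ for all finitely supported }f.\tag{2}$$
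We set
$$\alpha_c=\sup\big(\{1\}\cup\{\text{admissible }\alpha\}\big).$$

Thus $U$ is a correctly signed field for a single sample. Condition (2) says that the Gaussian part of $U$ has enough spectrum to cover the fluctuations created by fitting its other parts with symmetric weights.

### 3.2 From approximate to exact separation

In Sections 3.2 and 3.3 we assume $n/d\to\alpha>1$. We write $\xi_a$ for the $a$-th row of $\Xi$.

**Lemma 2.** The rows are sub-Gaussian with constant $K$. For some $K_0\ge1$, w.h.p.
$$\|\Xi\|\le K_0\sqrt d,\qquad \|\Xi v+h\mathbf 1\|_1\ge cn\|(v,h)\|\quad\text{for all }(v,h)\in\mathbb R^{d+1}.\tag{3}$$
For every $\zeta>0$ there is $\eta>0$ such that, w.h.p., all row sets $I$ and column sets $I'$ of size at most $2\eta d$ satisfy
$$\|\Xi_{I,I'}\|\le\zeta\sqrt d,\qquad\|\Xi_I\Xi_I^\top/d-\mathrm{Id}\|\le\zeta .\tag{4}$$

*Proof.* Condition the spin at $j$ on the complements of the boxes of radii $0,1,\dots,\lfloor\ell/10\rfloor$ around $j$. This writes it as a telescoping sum $\sum_Lf_j^L$ plus $O(e^{-c\ell})$. Here $|f_j^L|\le Ke^{-cL}$, and $f^L_j$ has mean zero given the spins outside the $L$-th box.

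Colour the sites with $K(L+1)^k$ colours so that boxes of one colour are farther apart than the interaction range. For one colour, the $f_j^L$ are independent and centred given the spins outside these boxes. Hoeffding's inequality, summed over colours and over $L$, proves that the rows are sub-Gaussian.

For a block matrix $A=(A_{ab})$, with probability at least $1-2e^{-z}$,
$$\Big|\sum_{a\ne b}\xi_a^\top A_{ab}\xi_b\Big|\le K(\sqrt z\|A\|_F+z\|A\|).\tag{5}$$
This is the off-diagonal Hanson–Wright inequality. Its usual proof (Rudelson and Vershynin, 2013) applies to independent centred sub-Gaussian vectors: decouple the rows, then replace each side by a Gaussian vector in the moment generating function.

For a fixed unit vector $v$ and a fixed set $I'$, (5) gives
$$\|(\Xi^\top v)_{I'}\|^2=\sum_av_a^2\|(\xi_a)_{I'}\|^2+O(\sqrt{zd}+z).$$
The entries are bounded. Also $\max_a|\|\xi_a\|^2/d-1|\to0$, since the square of a binary variable is affine in it. Nets and a union bound now give the first bound in (3), with $z=Kd$, and give (4), with $z=K\eta\log(e/\eta)d$.

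For the second bound in (3), we use the compressible/incompressible split of Rudelson and Vershynin (2009). The left side is $Kn$-Lipschitz in $(v,h)$. For a fixed unit $(v,h)$, the Paley–Zygmund and Chernoff inequalities show that it is at least $cn$ with probability $1-e^{-cn}$. For small $\delta$, a net handles all unit vectors with $v$ within distance $\delta$ of a $\delta d$-sparse vector.

For any other unit vector, some class contains $c_\delta d$ coordinates with $|v_j|\ge c_\delta/\sqrt d$. Conditioning outside that class, the Kolmogorov–Rogozin inequality gives
$$\mathbb P(|v\cdot\xi_a+h|\le\varepsilon)\le K_\delta\varepsilon\qquad(\varepsilon\ge d^{-1/2}).$$
Exponential Markov then gives $\mathbb P(\|\Xi v+h\mathbf 1\|_1\le\varepsilon n)\le(K_\delta'\varepsilon)^n$. A net of size $(K/\varepsilon)^{d+1}$, with $\varepsilon$ a small constant, finishes the proof because $\alpha>1$. ∎

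Call a matrix *$\eta$-sparse* if every line has at most $\eta d$ nonzero entries. The next lemma controls the interference caused by sharing weights. Put $Q(C,D)=\operatorname{tr}(\Xi^\top C\,\Xi^\top D)$.

**Lemma 3.** For every $\zeta>0$ there is $\eta>0$ such that, w.h.p., $|Q(C,C)|\le\zeta d\|C\|_F^2$ for all $\eta$-sparse $C$.

*Proof.* Assume $\|C\|_F=1$ and fix a small $\delta>0$. In this proof, $K$ does not depend on $\delta$. Let $r$ range over the powers of two from $1$ to $R$, where $R$ is the largest power of two not exceeding $d/\sqrt\delta$.

*Step 1.* We show that for small $\eta$ there are deterministic sets $\mathcal A_r$ with $|\mathcal A_r|\le2e^{\delta rd}$, such that each $C$ has approximations $A_r\in\mathcal A_r$ with
$$\sum_rr\|C-A_r\|^2\le K.\tag{6}$$
The argument is modelled on Talagrand's (2014) chaining theorem for 2-convex bodies. Define
$$|||A|||^2=\|A\|_F^2+(\eta d)^{-1/3}\sum_{\text{lines }l}\|A_l\|_{3/2}^2 .$$
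Hölder's inequality gives $|||C|||^2\le3$. The 2-uniform convexity of $\ell_{3/2}$ (Ball, Carlen and Lieb, 1994) gives
$$|||\tfrac{A+B}2|||^2+\tfrac18|||A-B|||^2\le\tfrac12\big(|||A|||^2+|||B|||^2\big).$$
So if $A$ has least norm in a convex set containing $B$, then
$$|||A-B|||^2\le4\big(|||B|||^2-|||A|||^2\big).\tag{7}$$

Fix a small $s>0$. We use two finite families of rank-one *tests*.

- Cheap tests are $vv'^\top$, with $v,v'$ taken from $1/4$-nets of the unit spheres of all coordinate subspaces of dimension at most $sd$. They have cost $\delta$. Choose $s$ so that there are at most $e^{\delta d/2}$ of them.
- Expensive tests come from $v,v'$ in $1/4$-nets of the full spheres. Write $v=v_1+v_2$, where $v_1$ keeps the entries of modulus above $(sd)^{-1/2}$, and split $v'$ likewise. The tests are $v_2v'^\top$ and $v_1v_2'^\top$. They have a constant cost $K'\ge1$, chosen so that there are at most $e^{K'd/2}$ of them.

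Since $vv'^\top=v_2v'^\top+v_1v_2'^\top+v_1v_1'^\top$, every $A$ has a test $\Theta$ with $\langle\Theta,A\rangle\ge\|A\|/12$.

An expensive test has a factor of $\ell_3$-norm at most $(sd)^{-1/6}$, so it satisfies $|\langle\Theta,A\rangle|\le(\eta/s)^{1/6}|||A|||$. For small $\eta$, every test therefore satisfies
$$\operatorname{cost}(\Theta)\langle\Theta,A\rangle^2\le\delta\,|||A|||^2.\tag{8}$$

Start from $P_0=0$. While $e_i=\|C-P_i\|>1/d$, do the following.

1. Choose a test $\Theta_i$ with $\langle\Theta_i,C-P_i\rangle\ge e_i/12$, and a power of two $b_i\in(e_i/24,e_i/12]$.
2. Add the constraint $\langle\Theta_i,P-P_i\rangle\ge b_i$.
3. Let $P_{i+1}$ minimize $|||P|||$ under all constraints so far.

The matrix $C$ is always feasible. By (7), $\sum_i|||P_{i+1}-P_i|||^2\le12$. By (8),
$$\sum_i\operatorname{cost}(\Theta_i)e_i^2\le K\delta .$$
In particular the procedure stops.

The matrix $P_i$ is determined by the list of the previous pairs $(\Theta,b)$, and $b$ takes $O(\log d)$ values. For large $d$, we have $\sum_{(\Theta,b)}e^{-d\operatorname{cost}(\Theta)}\le1/2$. Hence at most $2e^{\delta rd}$ lists have total cost at most $\delta r$. Let $\mathcal A_r$ be the set of matrices they produce.

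Let $e(z)$ be the least $e_i$ reached with total cost at most $z$. It is nonincreasing, and $\int_0^{\delta R}e(z)^2dz\le K\delta$. Thus $\sum_rr\,e(\delta r)^2\le K$, which is (6).

*Step 2.* Let $B_r$ be a fixed best rank-$r$ approximation of $A_r$, and put $B_{1/2}=0$. We have $\|C-B_r\|\le2\|C-A_r\|+s_{r+1}(C)$, and the singular values satisfy $\sum_rr\,s_{r+1}(C)^2\le2$. Put $D_r=B_r-B_{r/2}$ and $c_r=\sqrt r\|D_r\|$. Then
$$\operatorname{rank}D_r\le2r,\qquad\sum_rc_r^2\le K,\qquad\|C-B_R\|_F\le K\delta^{1/4}.$$

For $r\le r'$, duality between the nuclear and operator norms gives
$$|Q(D_r,D_{r'})|\le Kd\,c_rc_{r'}\sqrt{r/r'}.$$

For a second bound, write $Q(D,D')=\sum_{a,b}(\xi_a\cdot D'_b)(\xi_b\cdot D_a)$, where subscripts denote rows. Its coefficient matrix has Frobenius norm $\|D\|_F\|D'\|_F$ and operator norm $\|D\|\|D'\|$. Apply (5) to the terms $a\ne b$ and Bernstein's inequality to the terms $a=b$. For fixed $D,D'$, with probability at least $1-4e^{-z}$,
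$$|Q(D,D')|\le K\big((1+\sqrt z)\|D\|_F\|D'\|_F+z\|D\|\|D'\|\big).$$
There are at most $16e^{3\delta r'd}$ possible pairs $(D_r,D_{r'})$. Taking $z=4\delta r'd$, w.h.p. all pairs satisfy
$$|Q(D_r,D_{r'})|\le Kd\,c_rc_{r'}\big(\delta^{1/4}+\delta\sqrt{r'/r}\big).$$

The smaller of the two bounds is at most $Kd\,c_rc_{r'}\delta^{1/8}(r/r')^{1/4}$. Summing gives $|Q(B_R,B_R)|\le K\delta^{1/8}d$. Replacing $B_R$ by $C$ costs at most $K\delta^{1/4}d$. ∎

We can now prove a version of Kashin's (1977) theorem for symmetric matrices.

**Lemma 4.** There is $K_1$ such that w.h.p. the following holds. For every $\varepsilon>0$ and every $n\times d$ matrix $E$ whose lines have norm at most $\varepsilon\sqrt d$, some symmetric $J$ satisfies
$$\max_{a,j}|(\Xi J-E)_{aj}|\le K_1\varepsilon,\qquad\max_j|J_{jj}|\le K_1\varepsilon .$$

*Proof.* Take $\zeta=1/(8(2+K_0))$, and take $\eta$ from Lemmas 2 and 3. Choose $b\in(0,1)$ with $(2K_0b)^2\le\eta$. Then choose $\varepsilon\le b/20$ with $64(1+K_0^2)\varepsilon^2\le\eta b^2$. By scaling, it suffices to treat this $\varepsilon$ and bound both maxima by $1$.

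Let $\mathcal V$ consist of the coordinate vectors $e_j$ and the vectors $\xi_a/\sqrt d$. Let $C(J)$ be $E-\Xi J$ minus its entrywise projection onto $[-1,1]$. Over symmetric $J$, minimize the convex function
$$\|C(J)\|_F+\tfrac{\sqrt d}8\|J\|_F\quad\text{subject to}\quad\|Jv\|\le b\ \ (v\in\mathcal V).$$
The constraints give $|J_{jj}|\le b$. It remains to show that $C(J)=0$ at the minimizer.

Comparison with $J=0$ gives $\|J\|_F\le8\varepsilon\sqrt d$. Since $\sum_vvv^\top\preceq(1+K_0^2)\mathrm{Id}$, at most $\eta d$ constraints are tight. Let $I$ and $I'$ index the tight rows and the tight coordinates. Every line of $E-\Xi J$ has norm at most $2K_0b\sqrt d$, so $C(J)$ is $\eta$-sparse.

Suppose $C(J)\ne0$. Put $C=C(J)/\|C(J)\|_F$ and $A=\operatorname{sym}(\Xi^\top C)$. By (4) and Lemma 3,
$$\|A\|_F^2=\tfrac12\|\Xi^\top C\|_F^2+\tfrac12Q(C,C)\ge d/4 .$$
The optimality conditions give multipliers $\lambda_v\ge0$, supported on the tight constraints, such that
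$$\|A-B\|_F\le\sqrt d/8,\qquad B=\operatorname{sym}(J\Omega),\quad\Omega=\sum_v\lambda_vvv^\top .$$
Hence $B\neq0$ and $\langle A,B\rangle\ge\frac12\|A\|_F\|B\|_F$.

Since $\operatorname{tr}(J\Omega J\Omega)\ge0$, we have $\|B\|_F^2\ge\frac12\|J\Omega\|_F^2$. By (4), the Gram matrix of the tight vectors is at least $\mathrm{Id}/2$, so $\|J\Omega\|_F^2\ge b^2\|\lambda\|^2/2$. Therefore
$$\langle A,B\rangle\ge b\sqrt d\,\|\lambda\|/8.\tag{9}$$

On the other hand,
$$2\langle A,B\rangle=\sum_v\lambda_v\big[(\Xi Jv)^\top Cv+(\Xi v)^\top CJv\big].$$
We bound the four kinds of terms using Cauchy–Schwarz, (4), and the entrywise inequality $C_{aj}(\Xi J)_{aj}\le C_{aj}E_{aj}$.

- For $v=e_j$, the first terms sum to at most $\varepsilon\sqrt d\|\lambda\|$, by the entrywise inequality.
- For $v=e_j$, the second terms sum to at most $b\|\lambda\|\|\Xi_{\cdot,I'}^\top C\|_F\le b\zeta\sqrt d\|\lambda\|$, because the columns of $C$ are sparse.
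- For $v=\xi_a/\sqrt d$, the first terms sum to at most $K_0b\|\lambda\|\|C\Xi_I^\top\|_F\le K_0b\zeta\sqrt d\|\lambda\|$, because the rows of $C$ are sparse.
- For the remaining terms, write $\Xi v=\sqrt d\,e_a+\sqrt d(\Xi\Xi^\top/d-\mathrm{Id})e_a$. The first part contributes at most $\varepsilon\sqrt d\|\lambda\|$, by the entrywise inequality. The second contributes at most $b\zeta\sqrt d\|\lambda\|$, by (4) applied to the union of $I$ with the support of each column of $C$.

Thus $\langle A,B\rangle\le(\varepsilon+b/16)\sqrt d\|\lambda\|$, contradicting (9). ∎

### 3.3 The limiting space

Put $\mathcal G_0=\{0\}$. Let $\mathcal G_{i+1}$ be the closed span of the tall words of positive length with cores, if any, in $\mathcal N(\mathcal G_i)$, regarded as a Gaussian Hilbert space. These spaces increase. Let $\mathcal G$ be their completed union, and put $\mathcal H=L^2(x,\mathcal G)$.

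The mean-zero part of $\mathcal H$ is then exactly the tall space, and the Gaussian component of a vector is its long part. The space $\mathcal H$ does not depend on $\alpha$.

Call $f(x)$ *quasi-local* if it is uniformly approximable by functions of the spins within distance $L$ of the origin, with error exponentially small in $L$. Such functions form an algebra, have exponentially decaying covariances, and have quasi-local projections onto $\mathcal L$. We define two kinds of vectors recursively.

- A *strand* is a tall word of positive length whose core, if any, is a bundle.
- A *bundle* is one of the following: a centred quasi-local $f\perp\mathcal L$; a product $f\cdot{:}g_1\cdots g_s{:}$ with $s\ge1$ and $f$ centred and quasi-local; or a product ${:}g_1\cdots g_s{:}$ with $s\ge2$.

Here the $g_i$ are strands, and colons denote Wick products. A *polynomial* is a finite combination of $1$, the $y_\gamma$, strands and bundles. A *square polynomial* is a finite combination of square words whose cores, if any, are bundles. Both kinds are dense in their spaces.

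By induction, strands and bundles have summable autocovariances. Hence every vector of $\mathcal G$ has a spectral density.

Let $T_\gamma$ be the translation matrices. Let $W$ be the matrix of convolution with $\chi$, truncated at distance $L=\lceil\log^2d\rceil$, and put $Y=\Xi W$. The next lemma adapts graph matrices (Ahn, Medarametla and Potechin, 2016) and the diagram calculus of Jones and Pesenti (2024) to dependent spins.

**Lemma 5.** One can assign $n\times d$ matrices $M(F)$ to polynomial expressions $F$, and $d\times d$ matrices $M(J)$ to square polynomial expressions $J$. The assignment is linear, with $M(\gamma)=T_\gamma$ and $M(J^{\mathsf t})=M(J)^\top$. The following hold in probability.

(a) If $\varphi$ is continuous with at most quadratic growth, then the average of $\varphi(\sigma_{aj},M(F)_{aj})$ along a line tends to $\mathbb E\varphi(\sigma,F)$, uniformly over all lines.

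(b) All lines of $M(F)T_\gamma-M(\tau_\gamma F)$ and of $YM(J)-M(\mathsf Y_\alpha J)$ have norm $o(\sqrt d)$.

(c) If $F$ has no constant term, all lines of $Y^\top M(F)/n-M(\mathsf Y_\alpha^*F)$ have norm $o(1)$.

(d) For a square word $w$ of positive length, all entries of $M(w)$ are $o(1)$.

*Proof.* We write $\tilde O$ for bounds up to powers of $\log d$. For random variables, the bound holds in every fixed $L^q$. Quasi-local functions are truncated at distance $L$. This truncation, and the passage from infinite volume to the torus, cause errors smaller than any power of $d$.

*Diagrams.* A diagram is a bipartite graph with row vertices, column vertices and two roots. Each edge carries a centred quasi-local label.

- The letter $\mathsf y$ is an edge labelled $y_0$.
- A bundle is the parallel composition of its strands, together with an edge labelled $f$ if $f$ is present.
- A word is the series composition of its letters. Brackets mark row vertices and shifts mark column vertices. A nonzero shift is absorbed into an adjacent $\mathsf y$-label, in a way compatible with transposition.

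A strand has no edge between its roots, and its non-root vertices form a connected graph.

Fix the positions of the roots. Place the other vertices so that rows are distinct and columns are more than $5L$ apart. Multiply the labels, evaluating an edge placed at $(a,j)$ on the $a$-th configuration translated by $j$. Sum over placements, and divide by $\sqrt n$ for each non-root row and by $\sqrt d$ for each non-root column. This defines $M$ for tall words. For square words of positive length, divide once more by $\sqrt d$, and put zero when the roots are within $5L$. The matrix $M(1)$ has all entries equal to $1$.

*A counting bound.* Consider a normalized sum of such products in which vertices may collide. Merge equal rows, and merge columns into the clusters formed by distances at most $5L$. Split the product of the labels at each row and cluster into its mean and a centred part, and delete the edges that were replaced by means. Suppose merging reduces the number of summed vertices by $j$, and $i$ summed vertices become isolated. Then the resulting term is
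$$\tilde O(d^{(i-j)/2}).\tag{10}$$

To see this, let $v$ be the number of non-isolated summed vertices, and expand the $2q$-th moment. By Assumption 2, a term is negligible unless each centred factor lies within $O(L)$ of a factor in the same row of another copy. So every non-isolated summed vertex is matched with a vertex of another copy. This leaves $\tilde O(d^{qv+2qi})$ terms. The normalization is of order $d^{-(v+i+j)/2}$, which gives (10).

In particular (d) holds. Changing the exclusion distances by $O(1)$ only affects terms with $j\ge1$ and $i=0$. This proves the first claim in (b), and it shows that the way shifts are absorbed is immaterial.

*Products.* Multiply an entry of a strand $g$ by the same entry of a parallel composition of strands $g_1,\dots,g_s$. Only merged vertices can become isolated, so $i\le j$. Equality requires that all merges are of pairs, and that every edge at a merged vertex is paired and replaced by a covariance. By connectedness, either nothing is merged, or $g$ is identified with one $g_l$ by a root-preserving isomorphism. Hence, entrywise,
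$$M(g)M({:}g_1\cdots g_s{:})=M({:}gg_1\cdots g_s{:})+\sum_lc(g,g_l)\,M\Big({:}\prod_{l'\ne l}g_{l'}{:}\Big)+\tilde O(d^{-1/2}).\tag{11}$$
Here $c(g,g')$ is a sum over isomorphisms, and over relative displacements of the paired non-root columns, of the product of the edge covariances.

We claim that $c(g,g')=\langle g,g'\rangle$. A core that is not a single edge has both roots of degree at least two, so any isomorphism preserves its position. A core that is a single edge has zero covariance with every translate of $y_0$, so it too must be paired with a core. Orthonormality of $y$ forces the shifts in the two words to agree, and forces zero displacement at the core's column root. What remains is the covariance of the labels $f,f'$, if present, times the permanent of the matrix $(c(g_l,g'_{l'}))$ of the cores' strands. By induction and Wick's formula, this is the inner product of the cores.

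Thus (11) is the Gaussian product rule, and labels on the root edge multiply exactly. Averaging a nonempty diagram over one of its roots gives $\tilde O(d^{-1/2})$, by (10). After a union bound, all joint moments of finitely many strands and labels converge to their moments in $\mathcal H$, uniformly over lines. The limit consists of Gaussian and bounded variables, so it is determined by its moments. This proves (a).

*Multiplication by $Y$.* For words of length zero the rule in (b) is immediate. Otherwise, $YM(w)$ attaches a new row root to the first root of $w$, which is now summed. Placements without collisions give $M(\mathsf yw)$.

A collision has $j=1$, and only the old root can become isolated. This requires the old root to be a leaf whose neighbour collides with the new root. The covariance is then nonzero only if $p_1=\mathsf y$ and $\gamma_0=0$. The resulting term is $\sqrt{d/n}\,M(w^-)$. All other terms are $\tilde O(d^{-1/2})$, which proves (b).

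*Multiplication by $Y^\top$.* For a tall word $qw$,
$$\mathsf Y_\alpha^*(qw)=\alpha^{-1/2}\,0[\mathsf yq]w+\mathbf 1_{\{q=\mathsf y\}}w.\tag{12}$$
Consider an entry of $Y^\top M(qw)/n$ whose two indices are more than $5L$ apart. Placements without collisions give the first term of (12), with $n/d$ in place of $\alpha$. The only leading collision isolates the old row root. It requires this root to be a leaf labelled by $\mathsf y$, and it gives the second term. The error is $\tilde O(d^{-1})$.

There are $\tilde O(1)$ other entries in each line. In these, the row root can become isolated without losing a summed vertex only if $qw$ is a single edge. The mean is then $T_\gamma$ if $qw=\mathsf y\gamma$, and zero if $q\perp\mathcal L$. Everything else is $\tilde O(d^{-1/2})$. This proves (c). ∎

Define the subspace and the self-dual cone
$$\mathcal E_\alpha=\mathbb R+\{\chi*\mathsf Y_\alpha J:J\text{ a coupling}\}\subset\mathcal H,\qquad\mathcal K=\{F\in\mathcal H:\sigma F\ge0\}.$$

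**Lemma 6.** (i) If $\mathcal E_\alpha^\perp\cap\mathcal K=\{0\}$, then w.h.p. some $\theta$ separates strictly. (ii) If $\mathcal E_\alpha\cap\mathcal K=\{0\}$, then w.h.p. only $\theta=0$ separates.

*Proof.* The subspace $\mathcal E_\alpha$ is closed because $\|\mathsf Y_\alpha J\|\ge(1-\alpha^{-1/2})\|J\|$. If a closed subspace is at positive distance from $\sigma+\mathcal K$, a separating functional is a nonzero element of $\mathcal K$ orthogonal to it. So for every $\varepsilon>0$ there is a vector $F$ with $\|(1-\sigma F)_+\|<\varepsilon$, lying in $\mathcal E_\alpha$ in case (i) and in $\mathcal E_\alpha^\perp$ in case (ii).

The kernels of $W$ and $W^{-1}$ converge in $\ell^1$, so we may apply Lemma 5 to these convolutions by truncation. Below, $K$ does not depend on $\varepsilon$.

(i) By density, take $F=h_0+\chi*\mathsf Y_\alpha J$ with $J$ a polynomial coupling. Put $\hat J=WM(J)W$. It is symmetric, and its diagonal is $o(1)$ by Lemma 5(d) and $\langle J_0,\chi*\chi\rangle=0$.

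Let $u=\Xi\hat J+h_0=YM(J)W+h_0$. By Lemma 5(a,b), the lines of the matrix $E_{aj}=\sigma_{aj}(1-\sigma_{aj}u_{aj})_+$ have norm at most $K\varepsilon\sqrt d$. Add to $\hat J$ the matrix given by Lemma 4, and then delete the diagonal. All signed fields are now at least $1-K\varepsilon-o(1)$, which is positive for small $\varepsilon$.

(ii) Here $\mathbb EF=0$, and the symmetric part of $\mathsf Y_\alpha^*(\chi*F)$ is $c_0\,\chi*\chi$ for some $c_0$. Choose a mean-zero polynomial $F'$ within $\varepsilon$ of $\chi*F$, and put
$$Z=M(F')W^{-1},\qquad B=\operatorname{sym}(\Xi^\top Z)/n-c_0\mathrm{Id}.$$
Then $WBW=\operatorname{sym}(Y^\top M(F'))/n-c_0W^2$. By Lemma 5, the columns of $YWBW$ have norm at most $K\varepsilon\sqrt d$. By (3), the columns of $B$ have norm at most $K\varepsilon$. Lemma 5 also shows that the column sums of $Z$ are $o(n)$, and that the columns of $(1-\sigma_{aj}Z_{aj})_+$ have norm at most $K\varepsilon\sqrt d$.

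Suppose $u=\Xi J+\mathbf 1h^\top$ separates, and put $\Lambda=\sum_j\|(Je_j,h_j)\|$. Since $J$ is symmetric with zero diagonal,
$$\langle Z,u\rangle=n\langle B,J\rangle+\mathbf 1^\top Zh\le K\varepsilon n\Lambda .$$
On the other hand, the signs of $u$ and (3) give
$$\langle Z,u\rangle\ge\sum_j\big(\|ue_j\|_1-K\varepsilon\sqrt d\,\|ue_j\|\big)\ge(c-K\varepsilon)n\Lambda .$$
For small $\varepsilon$ this forces $\Lambda=0$. ∎

### 3.4 Locating the threshold

**Lemma 7.** If $U\neq0$ satisfies $\sigma U\ge0$ and (2), then $G\ne0$ and
$$\sqrt\alpha\le1+\sqrt{\max S/(p_*\min S)} .$$

*Proof.* Let $V=\mathbb EU+\chi*(\mathsf yJ_0)+G$. Its coefficient on $\xi_0$ is $\langle J_0,\chi*\chi\rangle=0$, so $V$ does not depend on $x_0$. Therefore
$$\sqrt{p_*}\|G\|\le\sqrt{p_*}\|V\|\le\|(\sigma V)_-\|\le\|U-V\| .$$
We have $U-V=\alpha^{-1/2}\chi*J_1^-$ and $\|(\mathsf Y_\alpha J)^{\rm long}\|\ge(1-\alpha^{-1/2})\|J-J_0\|$. With (2), these give
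$$\|U-V\|\le\sqrt{\max S/\min S}\;\frac{\|G\|}{\sqrt\alpha-1}.$$
If $G=0$, then $V=0$ and $U=0$. Otherwise divide by $\|G\|$. ∎

A map is *equivariant* if it commutes with translations. An equivariant contraction $\pi$ between spaces of cores induces a contraction $\hat\pi$ on words, which applies $\pi$ to the core and fixes words without one. The map $\hat\pi$ commutes with translations, transposition and $\mathsf Y_\alpha$.

**Lemma 8.** If $\mathcal E_\alpha\cap\mathcal K\ne\{0\}$, then $\alpha$ is admissible.

*Proof.* Take a nonzero $U=h_0+\chi*\mathsf Y_\alpha J$ in $\mathcal K$, with Gaussian part $G$. Let $\pi$ be conditional expectation given $x$ and the translates of $G$. Then $\pi U\in\mathcal K$, and it is nonzero because $\mathbb E[\sigma\pi U]=\mathbb E|U|$.

The Gaussian part of $\pi U$ is $G$. The coupling $\hat\pi J$ produces the short part of $\pi U$ and the long part $\hat\pi G$, so (2) holds. Finally, $G$ has a spectral density, so its translates can be realized as a linear filter of i.i.d. Gaussians. ∎

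The next lemma is the reason the threshold is sharp. It plays the role that Gordon's (1988) comparison inequality plays for Gaussian designs.

**Lemma 9.** If $\alpha'$ is admissible and $1<\alpha<\alpha'$, then $\mathcal E_\alpha^\perp\cap\mathcal K=\{0\}$.

*Proof.* Suppose $Z\ne0$ lies in this intersection.

*Step 1: the spectral density of $Z^{\rm long}$ is positive almost everywhere.* The symmetric part of $\mathsf Y_\alpha^*(\chi*Z)$ is $c_0\,\chi*\chi$ for some $c_0$. Let $\hat a(t)$ and $\hat z(s,t)$ be the Fourier transforms of the coefficients of $\chi*Z$ on the words $\mathsf y\gamma$ and $\mathsf y\gamma_0[\mathsf{yy}]\gamma_1$. By (12), the parts of length zero and one give
$$\operatorname{Re}\hat a(t)=\frac{c_0}{S(t)},\qquad\hat z(s,t)+\overline{\hat z(t,s)}+\alpha^{-1/2}\big(\hat a(t)+\overline{\hat a(s)}\big)=0 .$$
Moreover $c_0=\int S\operatorname{Re}\hat a=\mathbb E[Z\xi_0]>0$, because $Z$ and $\xi_0$ have the same sign. Integrals are with respect to normalized Lebesgue measure.

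If the density vanished on a set $V$ of positive measure, then $\hat z(s,t)=0$ for almost all $t\in V$. Taking real parts on $V\times V$ would give $c_0/S(t)+c_0/S(s)=0$, which is impossible.

*Step 2: coupling the two solutions.* Let $U,G,J,F$ witness that $\alpha'$ is admissible. We need three maps.

- By (2), there is an equivariant contraction $\iota$ from $\mathcal G'$ to the long words with $\iota G=F^{\rm long}$.
- By Lemma 7, $G\neq0$. By Step 1, there is therefore an equivariant contraction $\rho_0:\mathcal G'\to\mathcal G$ with $\langle\rho_0G,Z\rangle>0$. Indeed, aligning Fourier phases makes this inner product the integral of the geometric mean of the spectral densities of $G$ and $Z^{\rm long}$.
- Put $b=\sqrt{\alpha/\alpha'}<1$, and let $D$ multiply words of length $r$ by $b^r$. Then $D\mathsf Y_{\alpha'}=\mathsf Y_\alpha D$. The map $D$ preserves couplings and has norm $b$ on the long words.

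An equivariant contraction $\rho:\mathcal G'\to\mathcal G$ has a second quantization $\Gamma_\rho:L^2(x,\mathcal G')\to\mathcal H$, defined by
$$\Gamma_\rho\big(f(x)\,{:}g_1\cdots g_s{:}\big)=f(x)\,{:}(\rho g_1)\cdots(\rho g_s){:}\,.$$
By Mehler's formula (Janson, 1997, Chapter 4), it is a conditional expectation for each fixed $x$. So it is a contraction, and $\Gamma_\rho U\in\mathcal K$. It is equivariant and maps cores to cores.

Consider the map
$$\rho\longmapsto D\hat\Gamma_\rho\,\iota-(1-b)\rho_0 .$$
It sends the set of equivariant contractions into itself, since the right side has norm at most $b+(1-b)$. This set is convex and compact in the weak operator topology. The map is continuous in that topology, because matrix elements of $\Gamma_\rho$ between Wick monomials are polynomials in those of $\rho$. By the Schauder–Tychonoff theorem it has a fixed point $\rho$.

For this $\rho$,
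$$\begin{aligned}\Gamma_\rho U&=\mathbb EU+\hat\Gamma_\rho F^{\rm short}+\rho G\\&=\big[\mathbb EU+\chi*\mathsf Y_\alpha(D\hat\Gamma_\rho J)\big]-(1-b)\rho_0G .\end{aligned}$$
The bracket lies in $\mathcal E_\alpha$, so it is orthogonal to $Z$. Both $\Gamma_\rho U$ and $Z$ lie in $\mathcal K$. Hence
$$0\le\langle\Gamma_\rho U,Z\rangle=-(1-b)\langle\rho_0G,Z\rangle<0,$$
a contradiction. ∎

These lemmas together yield our main result.

**Theorem 1 (Main Theorem).** Under Assumptions 1 and 2, the number $\alpha_c$ defined by (2) satisfies
$$1\le\alpha_c\le\Big(1+\sqrt{\max S/(p_*\min S)}\Big)^2 .$$
Let $n/d\to\alpha\in(0,\infty)$, and let $\mu$ be any link as in Section 1.

1. If $\alpha<\alpha_c$, then w.h.p. the pseudo log-likelihood (1) has no maximizer. If $1<\alpha<\alpha_c$, then w.h.p. some $\theta$ separates strictly.
2. If $\alpha>\alpha_c$, then w.h.p. it has a unique maximizer.

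*Proof.* The upper bound on $\alpha_c$ is Lemma 7.

If $\alpha>\alpha_c$, then $\alpha$ is not admissible. Lemmas 8, 6(ii) and 1 give the second claim.

If $1<\alpha<\alpha_c$, then some $\alpha'>\alpha$ is admissible. Lemmas 9, 6(i) and 1 give the first claim. The case $\alpha=1<\alpha_c$ follows because strict separation survives the removal of samples. The case $\alpha<1$ was treated in Section 2. ∎

We illustrate the formula in the case without interactions, where it can be solved by hand. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Corollary 1.** If $\Psi=0$, then $\alpha_c=1/(2\Phi(-t_*))\approx1.632$, where $t_*>0$ solves $t\Phi(t)=\phi(t)$.

*Proof.* Here $\chi$ is the unit impulse and $y=\xi$. Let $a=\mathbb E[U\xi_0]$, and let $N$ be the nonlinear part of $U$. We first compute the least long part needed to produce $a\xi_0$ and $N$.

Consider the words with no core and all shifts zero. Let $j_r$ and $f_r=j_r+\alpha^{-1/2}j_{r+1}$ be the coefficients of $J$ and $F$ on them. The constraint $j_0=0$ is $\sum_r(-\alpha^{-1/2})^rf_r=0$. Since $f_0=a$, the least value of $\sum_{r\ge1}f_r^2$ is $(\alpha-1)a^2$.

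Next, consider the square words with zero shifts that consist of $i$ pairs $[\mathsf{yy}]$, then $[\mathsf yN]$, then $j$ pairs $[\mathsf{yy}]$. They are orthogonal to their transposes. Let $A$ be the identity plus $\alpha^{-1/2}$ times the right shift on $\ell^2(\mathbb N)$. On these words, $\mathsf Y_\alpha^*\mathsf Y_\alpha$ acts as $A^*A$ in the index $i$, and its conjugate by transposition acts as $AA^*$ in the index $j$.

Let $\lambda$ be the spectral law of $AA^*$ at $e_0$. Since $A^*e_0=e_0$, the spectral law of $A^*A$ at $e_0$ is $s\,\lambda(ds)$. By the normal equations, the projection of $N$ onto $\{\mathsf Y_\alpha J:J=J^{\mathsf t}\}$ has short part
$$\frac N\alpha\iint\frac s{s+s'}\,\lambda(ds)\lambda(ds')=\frac N{2\alpha}.$$
So the least squared norm of a long part producing $N$ is $(2\alpha-1)\|N\|^2$.

Thus (2) implies $\|G\|^2\ge(\alpha-1)a^2+(2\alpha-1)\|N\|^2$. With $P=\|G\|^2+a^2+\|N\|^2$, this reads
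$$\|G\|^2+a^2/2\ge\big(1-\tfrac1{2\alpha}\big)P.\tag{13}$$
If $U$ depends only on $(x_0,\omega_0)$, then both $G$ and the optimal long part have orthogonal translates. In that case (13) is also sufficient.

For any admissible $U$, put $g=G/\|G\|$ and $t=a/(2\|G\|)\ge0$. Since $\sigma U\ge0$,
$$\|G\|+ta\le\mathbb E\big[U\sigma(\sigma g+t)_+\big]\le\sqrt{P\psi(t)},\qquad\psi(t)=\mathbb E(g+t)_+^2 .$$
The second step uses that $\sigma(\sigma g+t)_+$ is orthogonal to constants and to $\xi_j$ for $j\ne0$. Hence
$$\frac{\|G\|^2+a^2/2}P\le\frac{\psi(t)}{1+2t^2}.$$
The derivative of the right side has the sign of $\phi(t)-t\Phi(t)$, and its maximum is $\Phi(t_*)$. Equality holds for $U=\sigma(\sigma\omega_0+t_*)_+$. Substituting into (13) gives the claim. ∎

## 4 Conclusion

For weakly mixing lattice fields, the uncorrected pseudo log-likelihood estimator fails to exist below $\alpha_cd$ samples and exists above it. The constant depends on the law of the data and not on the link. In the language of neural networks, $\alpha_c$ is the storage capacity of symmetric weights for spatially correlated patterns. The value in Corollary 1 lies in the range $1.5$ to $1.7$ that Hillar et al. (2012) observed numerically.

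For interacting fields, our formula is variational, and we do not have a closed form. The proof uses both mixing and the translation invariance of the torus. It does not cover the transition line of the Ising model, domains with a boundary, or the case $\alpha=\alpha_c$.
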